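# A TAIL-INDEX THRESHOLD AND AN EXACT RATE EXPONENT FOR FEDYOGI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedYogi is usually analyzed as a variant of FedAdam, under bounded stochastic gradients. We determine what remains of its guarantee when i.i.d. mean-zero noise with power-law tails of index $\alpha\in(1,2)$ is added to those gradients. Hyperparameters are fixed, all clients participate, and there is no momentum. An explicit integral equation defines an exponent $r(\alpha,\beta_2)$.

If $r<0$, some such noise drives FedYogi to infinity almost surely on a smooth convex problem. If $r>0$, then on every smooth, lower-bounded problem with bounded gradients, the expected gradient norm averaged over $T$ rounds is $O(T^{-r+\varepsilon})$, plus a client-drift term that is absent with one local step. A two-dimensional example shows that this exponent cannot be improved. At $\beta_2=0.99$ the threshold is $\alpha\approx1.80$, and divergence occurs on the side of *lighter* tails.

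## FIELD

**[0001]** This paper concerns lower bounds for adaptive federated optimization under heavy-tailed gradient noise.

## BACKGROUND

**[0002]** Reddi et al. (2021a,b) introduced FedAdagrad, FedYogi and FedAdam, which apply a per-coordinate adaptive optimizer to the average client update. Heavy-tailed noise is one of their motivations. Their theorems, however, assume bounded stochastic gradients, and they treat FedYogi by analogy with FedAdam. The original analysis of Yogi also assumes bounded gradients (Zaheer et al., 2018).

**[0003]** Other optimizers are better understood. With a finite $p$-th noise moment, $1<p\le2$, clipped SGD reduces the gradient norm at the optimal rate $T^{-(p-1)/(3p-2)}$ (Zhang et al., 2020). The tight rate for tuned SGD is $T^{-(p-1)/(2p)}$ (Fatkhullin et al., 2025). Adam can fail because it discounts rare large gradients (Reddi et al., 2018). Chezhegov et al. (2024) give high-probability lower bounds for Adam and AdaGrad variants, and Liu (2026) studies AdaGrad under a moment condition. A recent preprint (arXiv:2612.33258) finds a phase transition for Adam at $p=6/5$, with failure on the side of heavier tails.

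**[0004]** These results do not address Yogi's accumulator, which decreases by subtraction rather than by discounting. We know of no earlier threshold or rate exponent for Yogi under infinite variance, even with one client and one local step.

## SUMMARY

**[0005]** We consider fixed hyperparameters without momentum, and bounded gradients perturbed by noise of tail index $\alpha$. Equation (2) defines a number $\theta=\theta(\alpha,\beta_2)$, and the behavior of FedYogi is governed by
$$r=\frac{\alpha-1-2\theta}{2\alpha}.$$

**[0006]** When $r<0$, Theorem 1 constructs one noise law under which the iterates diverge for every one-dimensional objective with a given gradient bound. When $r>0$, Theorem 2 proves the rate $T^{-r+\varepsilon}$ for smooth nonconvex objectives, up to client drift. When $r\ge0$, Theorem 3 proves the lower bound $T^{-r-\varepsilon}$.

**[0007]** The same proofs cover FedAdagrad and FedAdam, which are the extreme cases $\theta=0$ and $\theta=\alpha/2$. We include them for comparison. FedYogi can behave like either one, and it also has an intermediate regime in which the exponent depends on $\beta_2$.

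## DETAILED DESCRIPTION

### Overview

**[0008]** The following picture motivates the proofs. Under heavy tails, Yogi's accumulator makes excursions to large values. An excursion reaches level $v$ with probability about $v^{-\theta}$, and then lasts about $v^{\alpha/2}$ rounds. In $T$ rounds there are about $T^{2\theta/\alpha}$ excursions, each of which adds a constant amount of bias and variance. The longest excursions supply a total step size of about $T^{(\alpha-1)/\alpha}$ with almost no bias. The exponent $r$ compares these two quantities.

**[0009]** We control the excursions with power Lyapunov functions, following Lamperti (1960). The number $\theta$ plays the role of the Cramér root of a self-similar Markov process (Rivero, 2005). The descent argument uses a predictable surrogate step size, as in Ward et al. (2019). The divergence example adapts the rare-gradient idea of Reddi et al. (2018).

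### Federated Setting and FedYogi

**[0010]** The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$. Client $i$ uses the stochastic gradient
$$g_i(x)=\nabla f_i(x,z)+\xi,$$
where the data $z$ and the noise $\xi$ are drawn independently at every call.

* **Assumption 1 (Smoothness).** Each $F_i$ is $L$-smooth, and $f$ is bounded below.
* **Assumption 2 (Bounded part).** $\mathbb E_z\nabla f_i(x,z)=\nabla F_i(x)$ and $\|\nabla f_i(x,z)\|_\infty\le G$.
* **Assumption 3 (Tail index).** The vectors $\xi$ have a common law with mean zero. For some $\alpha\in(1,2)$ and every coordinate $j$, the quantity $u^\alpha\,\mathbb P(|\xi_j|>u)$ has a finite positive limit as $u\to\infty$.

The coordinates of $\xi$ may be dependent. Setting $\xi=0$ would give the bounded-gradient model of Reddi et al.

**[0011]** In round $t$, every client starts at $x_t$ and takes $K$ SGD steps with learning rate $\eta_l$. Let $\Delta_t$ be the average displacement. The server computes, coordinatewise,
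$$v_t=R(v_{t-1},\Delta_t^2),\qquad x_{t+1}=x_t+\eta\,\frac{\Delta_t}{\sqrt{v_t}+\tau},$$
where
$$R(v,y)=\begin{cases}v+y&\text{(FedAdagrad)},\\ v-(1-\beta_2)\,y\,\operatorname{sign}(v-y)&\text{(FedYogi)},\\ \beta_2v+(1-\beta_2)y&\text{(FedAdam)}.\end{cases}$$
Here $\eta,\eta_l,v_{-1}>0$, $\tau\ge0$ and $\beta_2\in(0,1)$. These are the methods of Reddi et al. (2021a) with full participation and $\beta_1=0$, the case analyzed in Reddi et al. (2021b). We write $\hat\tau=\tau/(\eta_lK)$.

### Convergence and Divergence Results

**[0012]** Put $a=\alpha/2$ and $s_*=(\alpha-1)/2$. For FedYogi and $0\le s<a$, define
$$\psi(s)=\int_0^\infty\big(R(1,y)^s-1\big)\,a\,y^{-a-1}\,dy.\tag{1}$$
This function is finite, continuous and strictly convex. It satisfies $\psi(0)=0$ and $\psi(s)\to\infty$ as $s\uparrow a$. Set
$$\theta=\max\{s\in[0,a):\psi(s)=0\},\qquad r=\frac{s_*-\theta}{\alpha}.\tag{2}$$
Thus $\psi<0$ on $(0,\theta)$ and $\psi>0$ on $(\theta,a)$. For FedAdagrad we set $\theta=0$, and for FedAdam we set $\theta=a$. The theorems apply to all three methods with these values.

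**[0013] Theorem 1 (Divergence).** *Suppose $r<0$ and $d=1$. Fix $m,K,G$ and $\tau_0\ge0$. There is a noise law satisfying Assumption 3 with the following property. For all clients satisfying Assumption 2, all $x_0,v_{-1},\eta,\eta_l$, and all $\tau$ with $\hat\tau\le\tau_0$,*
$$x_t/t^{(\alpha-1)/\alpha}\to+\infty\quad\text{almost surely}.$$

For example, take $G=1$ and $F_i(x)=\sqrt{1+x^2}$ for every $i$. Then $f(x_t)\to\infty$ and $f'(x_t)\to1$.

**[0014] Theorem 2 (Upper bound).** *Suppose $r>0$ and Assumptions 1–3 hold. For every $\varepsilon>0$ there is a constant $C$ such that, for all $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le C\big(T^{-r+\varepsilon}+\eta_l(K-1)\big).$$
*The constant depends only on $\varepsilon,d,m,K,L,G,\eta,\beta_2$, the noise law, and upper bounds on $f(x_0)-\inf f$, $\hat\tau$ and $v_{-1}/(\eta_lK)^2$.*

**[0015] Theorem 3 (Lower bound).** *Suppose $r\ge0$. Fix $m,K$, the hyperparameters, $L>0$ and $\varepsilon>0$. There are a noise law on $\mathbb R^2$ satisfying Assumption 3 and a constant $B_0$ with the following property. For every $T\ge1$, some objective $f$, shared by all clients, satisfies Assumptions 1–2 with $G=7$, has $f(0)-\inf f\le B_0$, and gives, from $x_0=0$,*
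$$\mathbb P\Big(\min_{t\le T}\|\nabla f(x_t)\|\ge T^{-r-\varepsilon}\Big)\ge\frac12.$$

**[0016] Corollary 1 (The threshold).** *For FedYogi and each $\alpha\in(1,2)$, there is $\beta_*(\alpha)\in[0,1)$ such that $r>0$ when $\beta_2>\beta_*$ and $r<0$ when $\beta_2<\beta_*$. It is the solution of*
$$a\int_0^{1-\beta_*}\frac{(1+u)^{s_*}-(1-u)^{s_*}}{u^{1+a}}\,du=s_*\,\mathrm B\big(1-a,\tfrac12\big),\tag{3}$$
*or zero if there is no solution. Here $\mathrm B$ is the beta function. Moreover, $\beta_*(\alpha)\to1$ as $\alpha\uparrow2$.*

*Proof.* Substitute $u=(1-\beta_2)y$ in (1). Integration by parts gives $a\int_0^\infty((1+u)^s-1)u^{-a-1}du=s\,\mathrm B(1-a,a-s)$. Hence
$$\frac{\psi(s)}{(1-\beta_2)^{a}}=s\,\mathrm B(1-a,a-s)-a\int_0^{1-\beta_2}\frac{(1+u)^s-(1-u)^s}{u^{1+a}}\,du.$$
At $s=s_*$, the right side is strictly increasing in $\beta_2$ and is positive near $\beta_2=1$. It has the same sign as $r$, which proves the first claim.

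Now fix $\beta_2$, multiply by $1-a$, and let $a\uparrow1$. The first term tends to $1/2$. Since $(1+u)^s-(1-u)^s\ge2su$, the subtracted term is at least $2as_*(1-\beta_2)^{1-a}$, which tends to $1$. So $r<0$ for all $\alpha$ close to $2$. ∎

**[0017]** Numerical evaluation gives the following boundaries.

| $\beta_2$ | $\theta=0$ for $\alpha$ up to | $r<0$ for $\alpha$ above |
|---|---|---|
| 0.9 | 1.63 | 1.70 |
| 0.99 | 1.76 | 1.80 |
| 0.999 | 1.83 | 1.85 |

**[0018]** For $K=1$ and $r>0$, Theorems 2 and 3 identify the worst-case exponent exactly. It equals the tuned-SGD exponent $(\alpha-1)/(2\alpha)$ when $\theta=0$, and it is smaller otherwise. It is always smaller than the exponent of clipped SGD with $p$ close to $\alpha$.

**[0019]** The threshold is the same for every $m$ and $K$. Let $\eta_l\to0$ while keeping $\hat\tau$ and $v_{-1}/(\eta_lK)^2$ fixed. If $r>0$, the limiting error in Theorem 2 tends to zero. If $r<0$, one instance makes the method diverge for every $\eta_l$.

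### Analysis of the Accumulator

**[0020]** Put $Z_t=-\Delta_t/(\eta_lK)$ and $V_t=v_{t-1}/(\eta_lK)^2$. Since $R$ is homogeneous, each coordinate satisfies
$$V_{t+1}=R(V_t,Z_t^2),\qquad x_{t+1}=x_t-\eta\,\phi(V_t,Z_t),\qquad \phi(v,z)=\frac{z}{\sqrt{R(v,z^2)}+\hat\tau}.$$
We work with one coordinate in this section. With $\lambda=\min\{\beta_2,1-\beta_2\}$, all three methods obey
$$\lambda\max\{v,y\}\le R(v,y)\le v+y.\tag{4}$$
FedYogi and FedAdagrad also obey $|R(v,y)-v|\le y$.

**[0021]** Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$. We have $Z_t=\bar\xi_t+b_t$, where $\bar\xi_t$ averages $n=mK$ fresh noise variables and $|b_t|\le G$. The term $b_t$ may depend on these variables.

For small $\kappa>0$, two of the $n$ noise magnitudes exceed $\kappa u/n$ with probability $O(u^{-2\alpha})$. Outside this event, the magnitude of their sum is within $\kappa u$ of the largest magnitude. Letting $u\to\infty$ and then $\kappa\to0$ gives a constant $A>0$ and a bounded deterministic function $\omega$, tending to zero at infinity, such that
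$$\big|y^a\,\mathbb P_t(Z_t^2>y)-A\big|\le\omega(y)\qquad\text{for all }t\text{ and }y>0.\tag{5}$$
This argument uses only the law of the noise magnitudes and the bound on $b_t$.

Integrating (5) gives, for $v\ge1$ and $0\le s<a$,
$$\mathbb E_t|Z_t|^{2s}\le C,\qquad \mathbb E_t[Z_t^2;Z_t^2\le v]\le Cv^{1-a},\qquad \mathbb E_t[|Z_t|^{2s};Z_t^2>v]\le Cv^{s-a}.\tag{6}$$
In this section, positive constants $c,C$ depend only on $\alpha,\beta_2,A,\omega$, the exponents in use, and an upper bound on $\hat\tau$. In Lemma 3 they may also depend on an upper bound on $V_0$. Define
$$w(v)=(1+v)^{-1/2},\qquad \gamma(v)=\frac1{\sqrt{\max\{v,1\}}+\hat\tau},$$
so that $cw\le\gamma\le Cw$.

**[0022] Lemma 1.** *All three methods satisfy*
$$|\phi(v,z)|\le\min\{\lambda^{-1/2},\,C(1+|z|)w(v)\},\qquad \mathbb E_t\,\phi(V_t,Z_t)^2\le Cw(V_t)^\alpha.$$
*FedYogi and FedAdagrad also satisfy*
$$\mathbb E_t\big|\phi(V_t,Z_t)-\gamma(V_t)Z_t\big|\le Cw(V_t)^\alpha.$$

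*Proof.* By (4), $|\phi(v,z)|\le\lambda^{-1/2}\min\{1,|z|/\sqrt v\}$. Together with (6), this proves the first two claims, and the third when $V_t\le1$. For $v\ge1$, write $R=R(v,z^2)$. Since $v/R\le1/\lambda$ and $|v/R-1|\le z^2/(\lambda v)$,
$$|\phi(v,z)-\gamma(v)z|\le\gamma(v)|z|\,\big|\sqrt{v/R}-1\big|\le Cv^{-1/2}|z|\min\{1,z^2/v\}.$$
By (6), the expectation of the right side is at most $Cv^{-a}$. ∎

**[0023] Lemma 2.** *Let $s\in(0,a)$ with $s\ne\theta$. There is $\bar v\ge1$ such that, on $\{V_t>\bar v\}$,*
$$\mathbb E_tV_{t+1}^s-V_t^s\ \begin{cases}\ge c(1+V_t)^{s-a}&\text{if }s>\theta,\\ \le-c(1+V_t)^{s-a}&\text{if }s<\theta.\end{cases}$$
*For every value of $V_t$, we have $\mathbb E_tV_{t+1}^s\le V_t^s+C$.*

*Proof.* The last claim follows from (4), (6) and subadditivity of $y\mapsto y^s$. For FedAdam the same argument gives $\mathbb E_tV_{t+1}^s\le\beta_2^sV_t^s+C$, which suffices.

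For the other two methods, write $v=V_t$, and let $\nu$ be $v^a$ times the conditional law of $Z_t^2/v$. Then
$$v^{a-s}\big(\mathbb E_tV_{t+1}^s-v^s\big)=\int\big(R(1,y)^s-1\big)\,\nu(dy).$$
By (5), $\nu((y,\infty))\le Cy^{-a}$, and $\nu((y,\infty))\to Ay^{-a}$ as $v\to\infty$, uniformly over histories.

The integrand has absolute value at most $C\min\{y,y^s\}$. Its integral outside $[\delta,1/\delta]$ is therefore $O(\delta^{1-a}+\delta^{a-s})$. Inside that interval it is bounded and has at most one discontinuity, and the limiting measure has no atoms. Hence the integral converges, uniformly over histories, to $A$ times the integral in (1). For FedYogi this limit has the sign of $s-\theta$. For FedAdagrad it is positive. ∎

**[0024] Lemma 3.** *For $0<s<a$ and $T\ge1$, we have $\mathbb E\max_{t\le T}(1+V_t)^s\le CT^{s/a}$. If also $s>\theta$, then*
$$\mathbb E\sum_{t<T}(1+V_t)^{s-a}\le CT^{s/a}.$$

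*Proof.* By (4), $\max_{t\le T}V_t\le V_0+\sum_{t<T}Z_t^2$. Split the summands at $T^{1/a}$. By (6), the small summands have total expectation at most $CT^{1/a}$. The $s$-th powers of the large summands have total expectation at most $CT^{s/a}$. Jensen's inequality and subadditivity give the first claim.

Let $H(v)=\max\{v,\bar v\}^s$. We claim that
$$\mathbb E_tH(V_{t+1})-H(V_t)\ge c(1+V_t)^{s-a}.$$
For $V_t>\bar v$, this follows from Lemma 2. For $V_t\le\bar v$, the value of $H$ cannot decrease. It increases by a fixed amount when $\lambda Z_t^2>2\bar v$, and by (5) this event has probability bounded below. Sum the inequality over $t<T$ and apply the first claim. ∎

**[0025] Lemma 4.** *Let $0<s<\theta$. There are $\bar v$ and $C_0$, depending only on $s,\alpha,\beta_2,A,\omega$, such that $N_T=\#\{t<T:V_t\le\bar v\}$ satisfies, almost surely,*
$$\liminf_{T\to\infty}\frac{N_T}{T^{s/a}}>0,\qquad \limsup_{T\to\infty}\frac1{N_T}\sum_{t<T}(1+V_t)^{s-a}\le C_0.$$

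We use two martingale strong laws (Hall and Heyde, 1980, Chapter 2).

* **(M1)** If martingale differences are bounded in $L^p$ for some $p>1$, the sum of the first $N$ is $o(N)$ almost surely.
* **(M2)** Almost surely, a square-integrable martingale converges if its predictable quadratic variation stays bounded, and is little-$o$ of that variation otherwise.

*Proof.* Fix $q\in(s,\theta)$, and choose $\bar v$ so that Lemma 2 applies to both $s$ and $q$. Put $W_t=(1+V_t)^{s-a}$ and $\rho_t=\inf\{u\ge t:V_u\le\bar v\}$. Optional stopping and the maximal inequality for nonnegative supermartingales give
$$\mathbb E_t\sum_{t\le u<\rho_t}W_u\le CV_t^s,\qquad \mathbb P_t\Big(\sup_{t\le u<\rho_t}V_u>y\Big)\le\frac{V_t^q}{y^q}.\tag{7}$$
The sum and the supremum are thus almost surely finite, which forces $\rho_t<\infty$.

Let $t_1<t_2<\cdots$ be the times at which $V_t\le\bar v$. Let $S_k$ be the sum of $W_u$, and $H_k$ the maximum of $V_u$, over $t_k\le u<t_{k+1}$. Apply the last claim of Lemma 2 at time $t_k$, and (7) at time $t_k+1$. This gives
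$$\mathbb E_{t_k}S_k\le C_0,\qquad \mathbb P_{t_k}(H_k>y)\le Cy^{-q}.$$

We next bound a higher moment of $S_k$. For $y\ge\bar v$, let $S_k'$ retain only the terms with $V_u\le y$. Then
$$(S_k')^2\le2\sum_{t_k\le u<t_{k+1}}W_u\mathbf 1_{\{V_u\le y\}}\sum_{u\le u'<t_{k+1}}W_{u'}.$$
On $\{V_u\le y\}$, the inner sum has conditional mean at most $Cy^s$ at time $u$. Hence $\mathbb E_{t_k}(S_k')^2\le Cy^s$. Since $S_k=S_k'$ when $H_k\le y$,
$$\mathbb P_{t_k}(S_k>x)\le Cy^{-q}+Cy^sx^{-2}.$$
For large $x$, the choice $y=x^{2/(q+s)}$ gives the bound $Cx^{-2q/(q+s)}$. As $2q/(q+s)>1$, the variables $S_k$ are bounded in $L^p$ for some $p>1$. By (M1),
$$\sum_{k\le N}S_k\le(C_0+o(1))N.$$
Since $T\le t_{N_T+1}$, the second claim follows.

Because $q>s$, Borel–Cantelli gives $H_k\le k^{1/s}$ for all large $k$. Also $t_{k+1}-t_k\le S_k(1+H_k)^{a-s}$. Therefore
$$t_{N+1}=O\big(N\cdot N^{(a-s)/s}\big)=O(N^{a/s})$$
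almost surely. Using $T\le t_{N_T+1}$ again proves the first claim. ∎

### Example of Divergence

**[0026]** We prove Theorem 1. Since $r<0$, we can fix $s\in(s_*,\theta)$. It suffices to find a noise law and $\delta\in(0,1]$ such that
$$\liminf_{T\to\infty}\,T^{-s/a}\sum_{t<T}-\phi(V_t,Z_t)>0\quad\text{almost surely}\tag{8}$$
whenever $|b_t|\le\delta$ and $\hat\tau\le\tau_0$. Indeed, multiply that noise by $\sigma=\max\{1,G/\delta\}$. Dividing $Z_t$ and $\hat\tau$ by $\sigma$, and $V_t$ by $\sigma^2$, leaves $\phi$ unchanged and reduces the theorem to (8).

**[0027]** Let $\zeta$ be symmetric $\alpha$-stable. For $M\ge1$, reflect its far left tail to the right and recenter:
$$\xi=\zeta+2|\zeta|\mathbf 1_{\{\zeta<-M\}}-\mu,\qquad \mu=\mathbb E[\,|\zeta|;|\zeta|>M\,].$$
Take $M$ large enough that $\mu\le1$. We have $\mathbb E\xi=0$ and $|\xi+\mu|=|\zeta|$, so Assumption 3 holds.

Apply the argument of [0021] to the variables $\xi+\mu$ and the bounded shift $b_t-\mu$. It gives (5) with $A$ and $\omega$ independent of $M$ and $\delta$. All constants below, including $\bar v$ and $C_0$ from Lemma 4, are therefore independent of $M$ and $\delta$.

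Let $\bar\zeta$ be the average of the $n$ stable variables in a round, and put $X=\bar\zeta-\mu$. The variable $\bar\zeta$ is symmetric stable, and hence a scale mixture of centered Gaussians. Its density $p$ is bounded, continuous, even and strictly decreasing on $[0,\infty)$. In particular, $p(z)\le C/(1+|z|)$. We estimate the expected step in three parts.

**[0028]** *The recentering pushes the iterate to the right.* Since $\phi(v,\cdot)$ is odd,
$$-\mathbb E\phi(v,X)=\int_0^\infty\phi(v,z)\big(p(z-\mu)-p(z+\mu)\big)\,dz.$$
The integrand is nonnegative. For $z\in[2,3]$, (4) gives $\phi(v,z)\ge cw(v)$. Moreover,
$$\int_2^3\big(p(z-\mu)-p(z+\mu)\big)\,dz=\int_{2-\mu}^{2+\mu}\big(p(z)-p(z+1)\big)\,dz\ge c\mu.$$
Thus, for some $c_1>0$,
$$-\mathbb E\phi(v,X)\ge c_1\mu\,w(v).\tag{9}$$

**[0029]** *The objective has little effect.* We claim that
$$\mathbb E\sup_{|b|\le\delta}|\phi(v,X+b)-\phi(v,X)|\le C_1\delta\,w(v).\tag{10}$$
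The function $\phi(v,\cdot)$ is bounded, and it is increasing on each of the three intervals separated by $\pm\sqrt v$. Its total variation is therefore at most $C$. Since $X$ has bounded density, its expected variation over $[X-\delta,X+\delta]$ is at most $C\delta$. This proves (10) for $v\le1$.

For $v>1$, (4) shows that $|\partial_z\phi|\le R^{-1/2}+z^2R^{-3/2}\le Cw(v)$ on each interval. The density bound shows that $X$ lies within $\delta$ of $\pm\sqrt v$ with probability at most $C\delta w(v)$. These two estimates prove (10).

**[0030]** *The reflected tail is discounted.* We have $Z_t=X+b_t$ except on the event $E$ that one of the $n$ stable variables is below $-M$. Let $\zeta_{\max}$ be their largest magnitude. Then
$$\mathbb P(E)\le n\mu/M,\qquad \mathbb E[1+\zeta_{\max};E]\le2n\mu.$$
Both $|Z_t|$ and $|X+b_t|$ are at most $2+\zeta_{\max}$. Lemma 1 therefore gives
$$\mathbb E_t\big|\phi(V_t,Z_t)-\phi(V_t,X+b_t)\big|\le C_2\mu\min\{1/M,\,w(V_t)\}.\tag{11}$$

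**[0031]** Put $\kappa=2(s-s_*)\in(0,1)$. Then
$$\min\{1/M,w(v)\}\le M^{-\kappa}w(v)^{1-\kappa}=M^{-\kappa}(1+v)^{s-a}.$$
Choose $\delta=\min\{1,c_1\mu/(2C_1)\}$. Combining (9)–(11) yields
$$-\mathbb E_t\phi(V_t,Z_t)\ge\mu\Big(\frac{c_1}2w(V_t)-C_2M^{-\kappa}(1+V_t)^{s-a}\Big).$$
By Lemma 4, almost surely,
$$\liminf_{T\to\infty}\frac1{N_T}\sum_{t<T}-\mathbb E_t\phi(V_t,Z_t)\ge\mu\Big(\frac{c_1}2w(\bar v)-C_2C_0M^{-\kappa}\Big).$$
Fix $M$ so large that the right side is positive.

By Lemmas 1 and 4, the martingale $\sum_{t<T}(\phi(V_t,Z_t)-\mathbb E_t\phi(V_t,Z_t))$ has predictable quadratic variation $O(N_T)$. By (M2), it is $o(N_T)$. The lower bound on $N_T$ now gives (8), proving Theorem 1. ∎

**[0032]** Decaying the server learning rate does not restore a global guarantee. Take $K=1$ and a Huber loss with slope $G$ on $[1,\infty)$. Let $P_t$ be the partial sums of $-\phi$ in the run with $b_t\equiv G$. They depend on neither $x_0$ nor the server learning rates. By Theorem 1, there is $B\ge0$ such that $\inf_tP_t\ge-B$ with probability at least $0.99$.

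For any positive nonincreasing schedule $(\eta_t)$, summation by parts gives, on this event,
$$\sum_{t<T}\eta_t(P_{t+1}-P_t)\ge-\eta_0B\qquad\text{for all }T.$$
The run started at $x_0=1+\eta_0B$ therefore never leaves $[1,\infty)$.

### Proof of the Upper Bound

**[0033]** We prove Theorem 2. Here $\theta<s_*$, so the method is FedYogi or FedAdagrad. By unbiasedness and smoothness, $\mathbb E_tZ_t=\nabla f(x_t)+e_t$, where
$$\|e_t\|\le D:=L\eta_l(K-1)\big(\sqrt d\,G+\mathbb E\|\xi\|\big).$$
Write $\gamma_{t,j}=\gamma(V_{t,j})$ and $w_{t,j}=w(V_{t,j})$. The descent lemma, Lemma 1 and $|\partial_jf|\le G$ give
$$\begin{aligned}\mathbb E_tf(x_{t+1})-f(x_t)&\le-\eta\sum_j\gamma_{t,j}\,\partial_jf(x_t)\big(\partial_jf(x_t)+e_{t,j}\big)+C\sum_jw_{t,j}^\alpha\\&\le-\frac\eta2\sum_j\gamma_{t,j}\big(\partial_jf(x_t)\big)^2+CD^2\sum_jw_{t,j}+C\sum_jw_{t,j}^\alpha.\end{aligned}$$

**[0034]** Choose $s\in(\theta,s_*)$ with $s-\theta\le\alpha\varepsilon$. We have $w(v)^\alpha\le(1+v)^{s-a}$ and $w(v)=(1+v)^{s_*-a}$. Sum over $t<T$ and apply Lemma 3 with exponents $s$ and $s_*$. The quantity $Q=\sum_{t<T}\sum_j\gamma_{t,j}(\partial_jf(x_t))^2$ then satisfies
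$$\mathbb EQ\le C\big(T^{s/a}+D^2T^{s_*/a}\big).$$
Let $\Gamma=\max_{t<T,\,j}1/\gamma_{t,j}$. Lemma 3 with exponent $1/2<a$ gives $\mathbb E\Gamma\le CT^{1/\alpha}$. Since $s_*/a=1-1/\alpha$, two applications of Cauchy–Schwarz yield
$$\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\Big)^2\le\Big(\mathbb E\sqrt{\Gamma Q/T}\Big)^2\le\frac{\mathbb E\Gamma\cdot\mathbb EQ}{T}\le C\big(T^{-(s_*-s)/a}+D^2\big).$$
Finally, $(s_*-s)/(2a)\ge r-\varepsilon$. ∎

### Example with the Matching Exponent

**[0035]** We prove Theorem 3. In the first coordinate, the excursions of the accumulator carry the iterate up a staircase. The height gained allows a long descent in the second coordinate, where the derivative is a fixed small number.

Let the two noise coordinates be independent copies of $1-P$, where $P>0$ is Pareto with mean $1$ and index $\alpha$. Each noise coordinate is at most $1$. Fix
$$\ell\ge\max\{32\eta_l,\ 4\eta\lambda^{-1/2},\ 82/L\}.$$
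Define $S$ by $S(0)=0$ and an $\ell$-periodic derivative. This derivative equals $-1$ on $[0,\ell/2]$, rises linearly to $7$ at $3\ell/4$, and returns linearly to $-1$ at $\ell$. Its mean is $1$, so $S(u)-u$ is bounded.

Choose $\kappa\in(0,1/2)$ with $4\kappa/a\le\varepsilon$, and with $\kappa<\theta$ if $\theta>0$. Set
$$\delta=T^{-r-4\kappa/a},\qquad h(u,y)=S(u)+\delta y.$$
We first run the method on $h$ from the origin, writing $x_t=(u_t,y_t)$. The process $(u_t)$ does not depend on $T$.

**[0036]** *The integer $\lfloor u_t/\ell\rfloor$ never decreases.* Let $k=\lfloor u_t/\ell\rfloor$. A server step has length at most $\eta\lambda^{-1/2}\le\ell/4$, so the claim holds if $u_t\ge k\ell+\ell/4$.

Otherwise, every local iterate stays at or above $u_t$, by induction on the local step. In $[u_t,k\ell+\ell/2]$, the stochastic gradient is nonpositive. Above $k\ell+\ell/2$, a local step moves left by at most $8\eta_l\le\ell/4$. Hence the average displacement is nonnegative, and $u_{t+1}\ge u_t$.

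**[0037]** *A positive fraction of excursions gain a stair.* Suppose $\theta>0$, and apply Lemma 4 to the first coordinate with $s=\theta-\kappa$.

For every $v'$, (4) gives a number $z_1$ such that $-\phi(v,z)\ge1/2$ whenever $v\le v'$ and $z\le-z_1$. The noise average is unbounded below and $|b_t|\le7$. So, for some finite $z_2$, the event $Z_t\in[-z_2,-z_1]$ has conditional probability bounded below. If $V_t\le v'$, then on this event $u_{t+1}\ge u_t+\eta/2$ and $V_{t+1}\le v'+z_2^2$.

Iterate this observation $n_0=\lceil2\ell/\eta\rceil$ times. Whenever $V_t\le\bar v$, we obtain $u_{t+n_0}\ge u_t+\ell$ with conditional probability at least some $p_0>0$. Apply this at every $n_0$-th visit to $[0,\bar v]$, so that the windows are disjoint. By (M1) and [0036],
$$\liminf_{t\to\infty}\lfloor u_t/\ell\rfloor/N_t\ge p_0/n_0.$$
Lemma 4 then gives $\liminf_t u_t/t^{(\theta-\kappa)/a}>0$. Consequently, for every constant $C_3$,
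$$\inf_{t\ge1}\big(S(u_t)-C_3t^{(\theta-2\kappa)/a}\big)>-\infty\quad\text{almost surely}.\tag{12}$$
If $\theta=0$, then (12) follows directly from $u_t\ge0$.

**[0038]** *The second coordinate descends slowly.* In this coordinate $\mathbb E_tZ_t=\delta$, and (5) holds uniformly for $\delta\le1$. By Lemma 1, a step has conditional mean of magnitude at most $C(\delta w(V_t)+w(V_t)^\alpha)$ and conditional variance at most $Cw(V_t)^\alpha$.

Apply Lemma 3 with exponents $s_*+\kappa$ and $\theta+\kappa$, and apply Doob's inequality to the martingale part. For $1\le t\le T$, this gives
$$\delta\,\mathbb E\max_{t'\le t}|y_{t'}|\le C\big(\delta^2t^{(s_*+\kappa)/a}+\delta\,t^{(\theta+\kappa)/a}\big)\le Ct^{(\theta-3\kappa)/a}.$$
The last step uses $\delta^2=T^{-(s_*-\theta+8\kappa)/a}$ and $\delta\le T^{-4\kappa/a}$. Summing over dyadic ranges of $t$ yields
$$\mathbb E\max_{1\le t\le T}\frac{\delta|y_t|}{t^{(\theta-2\kappa)/a}}\le C\sum_{k\ge0}2^{-k\kappa/a}<\infty.$$
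By Markov's inequality, there is $C_3$ independent of $T$ such that, with probability at least $3/4$,
$$\delta|y_t|\le C_3t^{(\theta-2\kappa)/a}\qquad\text{for all }1\le t\le T.\tag{13}$$

**[0039]** The law of the infimum in (12) does not depend on $T$. Together with (13), this shows that $\min_{t\le T}h(x_t)$ exceeds a constant independent of $T$ with probability at least $1/2$.

Each coordinate of a local iterate is at least the corresponding server coordinate minus $8\eta_lK$. Also, $S(u)-u$ is bounded. Hence, on the same event, all server and local iterates through round $T$ lie in $\{h\ge-B\}$, for a constant $B>0$ independent of $T$.

Let $\Phi(z)=z$ for $z\ge-B$. Let $\Phi'$ increase linearly from $0$ to $1$ on $[-B-\ell,-B]$ and vanish below that interval. Define $f=\Phi\circ h$. Its partial derivatives are bounded by $7$, and $f(0)-\inf f=B+\ell/2$. Since $\|\nabla h\|^2\le50$ and $S'$ is $(32/\ell)$-Lipschitz, the gradient of $f$ has Lipschitz constant at most $82/\ell\le L$.

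On the event above, the runs on $f$ and $h$ coincide through round $T$. Therefore $\|\nabla f(x_t)\|\ge\delta\ge T^{-r-\varepsilon}$ for every $t\le T$. ∎

### Additional Remarks

**[0040]** The results do not contradict the theorems of Reddi et al., which assume bounded stochastic gradients. They also do not cover the tuning in their corollaries, where $\tau$ is fixed while $\eta_l\to0$, so that $\hat\tau\to\infty$. Momentum is not treated, and the numerical thresholds apply to $\beta_1=0$.

**[0041]** Theorem 2 uses the power-law asymptotics of Assumption 3, which are stronger than a moment bound. On the critical curve $r=0$, Theorem 3 excludes every uniform polynomial rate. We do not determine whether slower convergence holds there.
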